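# Verified Randomized QR with Column Pivoting: Reliable Pivots from Optimal, Dimension-free Oversampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized QR with column pivoting (RQRCP) picks blocks of $b$ pivots from one Gaussian sketch with $b+p$ rows, which it updates but never redraws. Xiao, Gu and Langou state that oversampling $p=O(\varepsilon^{-2}\log(nk/\Delta))$ makes the first $k$ pivots of an $m\times n$ matrix nearly greedy with probability $1-\Delta$. Their analysis treats the pivots as independent of the sketch.

We modify the pivot selection, keeping the single sketch and its update, and prove that the same pivot inequality holds in every run. Oversampling $p\ge4\varepsilon^{-2}\ln(4/(\varepsilon^2\delta))$ suffices to make the expected additional work $O((\delta+\sqrt{b/n})\,mnk+mn)$. This oversampling size does not depend on $m$, $n$, $k$ or $b$. The algorithm evaluates a small fraction of the columns exactly and verifies each block.

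We also prove matching lower bounds for all methods that choose a block from an oblivious sketch, the exact column norms and a $\delta$ fraction of the columns. For fixed $\varepsilon$ and large $n$, the oversampling that our algorithm needs is optimal up to an additive constant.

## I. Introduction

### A. Column pivoting and pseudo-diagonal dominance

After $k$ steps, a pivoted QR factorization of $A\in\mathbb R^{m\times n}$ has the form

$$A\Pi=QR=Q\begin{pmatrix}R_{11}&R_{12}\\&R_{22}\end{pmatrix},$$

where $\Pi$ is a permutation, $Q$ is orthogonal and $R_{11}\in\mathbb R^{k\times k}$ is upper triangular. QR with column pivoting (QRCP) [2] always takes the trailing column of largest norm. Even its blocked form [3] reads the whole trailing matrix at every step, whereas unpivoted QR does so a constant number of times per block of $b$ steps.

To save this traffic one relaxes the greedy rule. Throughout, $\varepsilon\in(0,1)$ and $\theta=(1-\varepsilon)/(1+\varepsilon)$. Following [1], we ask for *pseudo-diagonal dominance* of $R=(r_{ij})$:

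$$|r_{ii}|\ \ge\ \sqrt{\frac{1-\varepsilon}{1+\varepsilon}}\ \sqrt{\sum_{l=i}^m|r_{lj}|^2}\qquad(1\le i\le k,\ \ i<j\le n).\tag{1}$$

This is also the hypothesis of the recent convergence rates for approximately greedy pivoted QR [13].

### B. Randomization in pivot selection

RQRCP [4], [5] forms $B=\Omega A$ for a Gaussian $\Omega$ with $b+p$ rows. It takes $b$ pivots from a partial QRCP of $B$, updates $A$ and $B$, and repeats. The main theorem of Xiao, Gu and Langou [1, Theorem 2] asserts (1) with probability at least $1-\Delta$ when

$$p\ \ge\ \Big\lceil\frac{4}{\varepsilon^2-\varepsilon^3}\ln\frac{2nk}{\Delta}\Big\rceil-1.\tag{2}$$

This leaves two difficulties. First, (2) grows with the matrix, while implementations use $p$ between 5 and 20. For RQRCP some growth is unavoidable. If $A=\operatorname{diag}(2\theta^{-1/2},1,\dots,1)$ and $b+p$ is fixed, the first pivot violates (1) with probability tending to one as $n\to\infty$.

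Second, the proof in [1] takes $\Omega$ to be i.i.d. Gaussian conditionally on $\Pi$. This fails already for $A=I_2$, where $\Pi$ tells which column of $\Omega$ is longer. Duersch and Gu [6, Section 3.3] describe this dependence and note that both they and [1] set it aside. We do not use the theorem of [1], and we do not claim it for unmodified RQRCP.

Later guarantees take other routes. Those in [7], [8] use subspace embeddings, whose size grows with the number of columns factored. A related guarantee for the V-BLAST ordering [9] uses a new sketch for each block. The deterministic method of Armstrong and Damle [10] certifies exact QRCP pivots found in a small candidate set, and its efficiency depends on the distribution of the column norms.

Our main tool comes from the work of Fahrbach, Miller, Peng, Sawlani, Wang and Xu on minimum degree orderings [11]. They perturb the greedy keys at random, use a sketch only to produce a shortlist, and evaluate the shortlist by other means. This makes the selected sequence independent of the sketch. Their sketch is accurate for all keys simultaneously and has polylogarithmic size. We adapt the idea to QR and remove the need for simultaneous accuracy. At each step only one estimate can cause a wrong proposal, and errors in the others merely cost work.

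### C. Contributions

- **Reliability with constant oversampling:** We introduce verified RQRCP (VRQRCP), which uses a single sketch and always satisfies (1). If
$$p\ \ge\ \frac4{\varepsilon^2}\ln\frac{\min\{b,\,4/\varepsilon^2\}}{\delta},$$
then for every matrix, a block needs on average at most $2\sqrt{bn}+2\delta n$ exactly evaluated columns and at most $\delta$ retries (Theorem 3). The analysis assumes no independence between pivots and sketch that it does not prove.

- **Optimal oversampling size:** We determine the least oversampling with which any method can choose a block, with failure probability $\delta$, from an oblivious sketch, the exact norms and $\delta n$ columns. We find it up to an additive constant for fixed $\varepsilon$, and up to an absolute constant factor jointly in $\varepsilon\le1/2$, $\delta$ and $b$ (Theorem 7). VRQRCP attains both bounds.

All results are in exact arithmetic. We assume $1\le b\le k\le\operatorname{rank}A$.

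## II. Introduction to Weighted QRCP

The columns $a_1,\dots,a_n$ of $A$ keep their original indices. Given pivots $j_1,\dots,j_{i-1}$, let $q_1,\dots,q_{i-1}$ be their Gram–Schmidt vectors. Let $x_j^{(i)}$ be the component of $a_j$ orthogonal to these vectors, and put $\rho_j^{(i)}=\|x_j^{(i)}\|_2^2$. Then (1) says that $\rho_{j_i}^{(i)}\ge\theta\max_j\rho_j^{(i)}$ for $i\le k$.

For positive weights $w_1,\dots,w_n$, *weighted QRCP* selects

$$j_i=\operatorname*{argmax}_j\ w_j\rho_j^{(i)},\tag{3}$$

with ties going to the smallest index. We write $\mu_i>0$ for the maximum.

**Lemma 1 (Weighted QRCP pseudo-diagonal dominance).** *If all weights lie in $[\theta,1]$, then weighted QRCP satisfies (1).*

*Proof of Lemma 1.* For every $j$ we have $\rho_{j_i}^{(i)}\ge w_{j_i}\rho_{j_i}^{(i)}\ge w_j\rho_j^{(i)}\ge\theta\rho_j^{(i)}$. ∎

We choose the weights at random so that few columns come close to winning. Fix an integer $L\ge1$; the main case is $L=1$. Put

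$$\eta=\theta^{1/L},\qquad\kappa=(n/b)^{1/(L+1)}.$$

Draw independent levels $\ell_j\in\{0,\dots,L\}$ and set

$$w_j=\eta^{\ell_j},\qquad\Pr(\ell_j=\ell)=\frac{\kappa^\ell}{1+\kappa+\dots+\kappa^L}.\tag{4}$$

Divide the steps $1,\dots,k$ into consecutive blocks of length $b$, the last possibly shorter. Column $j$ is a *contender* in a block if $w_j\rho_j^{(i)}>\eta\mu_i$ at some step $i$ of that block.

**Lemma 2 (Few contenders).** *With the weights (4), each block has at most $2\kappa b$ contenders in expectation.*

The proof is an exchange argument in the spirit of the sampling lemma of Gärtner and Welzl [12] and the candidate count in [11].

*Proof of Lemma 2.* The expected number of columns of level $0$ is at most $n\kappa^{-L}=\kappa b$.

Now fix $j$ and the levels of all other columns. Suppose that with $\ell_j=\ell\ge1$ we have $w_j\rho_j^{(i)}>\eta\mu_i$ at a step $i$ of the block. Consider a second run in which the weight of $j$ is divided by $\eta$ from the start of this block onward.

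To give this second run a probability, we make the following convention: **the weights (4) are drawn afresh and independently for each block.** Lemma 1 is unaffected, since its proof concerns one step at a time. Condition on the weights of all earlier blocks. The second run is then the run with $\ell_j=\ell-1$ in the current block.

The first run does not select $j$ before step $i$, because $\rho_j^{(i)}>0$. Hence the two runs agree before step $i$ unless the second one selects $j$. If they agree that far, then $(w_j/\eta)\rho_j^{(i)}>\mu_i$, and the second run selects $j$ at step $i$. In either case $j$ is a pivot of this block in the second run. Therefore

$$\Pr(j\text{ is a contender},\ \ell_j=\ell)\ \le\ \kappa\,\Pr(j\text{ is a pivot of the block},\ \ell_j=\ell-1).$$

Summing over $\ell\ge1$ and $j$ gives at most $\kappa b$. ∎

From now on, weighted QRCP always means rule (3) with independent weights (4) for each block.

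## III. Verified Randomized QRCP

### A. Introduction to VRQRCP

VRQRCP computes exactly the pivots of weighted QRCP. The sketch only determines how much work it takes to find them. Define the thresholds

$$c_+=\frac{\ln(1/\eta)}{1-\eta}>1,\qquad c_-=\eta\,c_+<1.$$

To *probe* column $j$ at step $i$ is to compute $\rho_j^{(i)}$ from the trailing matrix.

---

**Algorithm 1: Verified randomized QRCP (VRQRCP)**

**Inputs:** $A$, target rank $k$, block size $b$, oversampling size $p\ge0$, and $\varepsilon$, $L$.

**Outputs:** a $k$-step factorization $A\Pi=QR$ satisfying (1).

**Algorithm:** Draw $\Omega\in\mathbb R^{(b+p)\times m}$ with i.i.d. standard Gaussian entries. Compute $B=\Omega A$ and the column norms of $A$. For each block of steps $s+1,\dots,s+b'$, where $b'=\min\{b,k-s\}$, do the following.

1. *Initialize.* Draw new weights by (4). Set $f=s$, the number of confirmed pivots.
2. *Propose.* For $i=f+1,\dots,s+b'$:
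   - Let $\widehat\rho_j^{(i)}$ be the squared distance from $B(:,j)$ to the span of $B(:,j_{s+1}),\dots,B(:,j_{i-1})$.
   - Put $d_i=b+p-(i-s-1)$, and give column $j$ the score $\psi_j=w_j\widehat\rho_j^{(i)}/d_i$.
   - Set $\mu=0$ and scan the unselected columns in order of decreasing score. At column $j$, stop if $\psi_j<c_-\mu$. Otherwise probe $j$ and set $\mu\leftarrow\max\{\mu,w_j\rho_j^{(i)}\}$.
   - Let $j_i$ be the smallest probed index that attains $\mu$.
3. *Verify.* Compute the $b'$ new rows of $R$, and from them all $\rho_j^{(i)}$ in the block. If a proposal violates (3), take the first such $i$, replace $j_i$ by the pivot (3), set $f=i$, and return to step 2.
4. *Update.* Update the trailing matrix, its column norms and $B$.

---

The scan cannot stop while $\mu=0$, so every proposed pivot has a nonzero residual. One execution of steps 2 and 3 is an *attempt*, and every attempt after the first in a block is a *retry*. For a given block, $N_{\rm re}$ denotes the number of retries. The *probe count* $N_{\rm pr}$ is the number of distinct columns probed in an attempt, summed over the attempts.

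### B. Updating formulas and cost

Let $C=(q_i^Ta_j)\in\mathbb R^{b'\times n}$ hold the new rows of $R$, and let $J$ list the pivots of the block. Probing and verification both use

$$\rho_j^{(i)}=\rho_j^{(s+1)}-\sum_{s<u<i}\big(q_u^Tx_j^{(s+1)}\big)^2,\qquad q_u^Tx_j^{(s+1)}=q_u^Ta_j .$$

The sketch is updated by

$$B\leftarrow B-B(:,J)\,C(:,J)^{-1}C.\tag{5}$$

This is the RQRCP update [4], [5], up to an orthogonal left factor that does not affect the scores.

Let $X$ have columns $x_j^{(s+1)}$, and let $\widetilde Q=(q_{s+1},\dots,q_{s+b'})$. Since $X(:,J)=\widetilde QC(:,J)$, formula (5) turns $\Omega X$ into $\Omega(X-\widetilde QC)$. By induction, throughout the block that follows step $s$,

$$B(:,j)=\Omega\,x_j^{(s+1)}.\tag{6}$$

For flop counts we assume $b+p\le m$, as in RQRCP. The scores come from a Householder QR of $B$ along the proposed pivots. The matrix $C$ comes from the first of the two large matrix products in a blocked Householder update. The remaining rows of the trailing matrix are overwritten only in step 4. In a successful attempt, RQRCP performs all of this work as well.

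A probed column needs at most $b$ inner products per attempt, if they are stored. Forming the $q_i$ costs $O(mb^2)$, and a retry costs $O(mnb)$. Hence the work of a block beyond that of RQRCP is

$$O\big(mb\,N_{\rm pr}+mnb\,N_{\rm re}+mb^2+nb\big)\tag{7}$$

flops. The initial norms cost $O(mn)$. Sorting the scores takes $O(n\log n)$ comparisons per proposal and does not access $A$.

### C. Probability analysis of VRQRCP

Let $\chi_r^2$ denote a chi-squared variable with $r$ degrees of freedom, and define

$$\gamma_r=\max\big\{\Pr(\chi_r^2<c_-r),\ \Pr(\chi_r^2\ge c_+r)\big\},\qquad\delta_p=\sum_{r=p+1}^{p+b}\gamma_r .$$

**Theorem 3 (VRQRCP pseudo-diagonal dominance).** *Let $A\in\mathbb R^{m\times n}$ and $\varepsilon,\delta\in(0,1)$. Every run of VRQRCP terminates and satisfies (1). Suppose that $\delta_p\le\delta$, which holds whenever*

$$p\ \ge\ \frac{4L^2}{\varepsilon^2}\,\ln\frac{\min\{b,\ 4L^2/\varepsilon^2\}}{\delta}.\tag{8}$$

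*Then the following hold.*

1. *In every block, $\mathbb E N_{\rm re}\le\delta$ and $\mathbb E N_{\rm pr}\le2b\,(n/b)^{1/(L+1)}+2\delta n$.*
2. *For every integer $x\ge1$, the whole factorization has $x$ or more retries with probability at most $(\delta\lceil k/b\rceil)^x/x!$.*
3. *The expected number of flops beyond those of RQRCP with the same $b$ and $p$ is $O\big((\delta+(b/n)^{L/(L+1)})\,mnk+mn\big)$.*

The proof has two parts. We first find the exact distribution of the scores along the weighted QRCP sequence. We then bound the work of the algorithm in terms of that sequence alone.

#### 1) Distribution of the scores

Put $\phi(c)=(c-1-\ln c)/2$ and $\mathcal I=\phi(c_+)$.

**Lemma 4.** *We have $\gamma_r\le e^{-\mathcal Ir}$ and $\mathcal I\ge\varepsilon^2/(4L^2)$. For fixed $\eta$, both probabilities in the definition of $\gamma_r$ are $\Theta(r^{-1/2}e^{-\mathcal Ir})$.*

*Proof of Lemma 4.* The Chernoff bound for the tail of $\chi_r^2$ beyond $cr$ is $e^{-r\phi(c)}$, on either side of the mean. Since $c_+-c_-=\ln(c_+/c_-)$, we have $\phi(c_-)=\phi(c_+)$. This proves the first claim.

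The function $\phi(c)+\phi(\eta c)$ is smallest at $c=2/(1+\eta)$. With $\varepsilon_0=(1-\eta)/(1+\eta)$, it follows that

$$\mathcal I\ \ge\ \frac14\ln\frac{(1+\eta)^2}{4\eta}=-\frac14\ln(1-\varepsilon_0^2)\ \ge\ \frac{\varepsilon_0^2}4 .$$

By concavity of $\tanh$, $\varepsilon_0=\tanh(L^{-1}\operatorname{artanh}\varepsilon)\ge\varepsilon/L$.

Finally, let $f_r$ be the density of $\chi_r^2$. Stirling's formula gives $f_r(cr)\sim e^{-r\phi(c)}/(c\sqrt{4\pi r})$. The ratio

$$\frac{f_r(cr+y)}{f_r(cr)}=\Big(1+\frac y{cr}\Big)^{r/2-1}e^{-y/2}$$

tends to $e^{y(1/c-1)/2}$, and for $r\ge2$ it is at most $e^{y((1-2/r)/c-1)/2}$. Integrate over $y>0$ for $c=c_+$ and over $-cr<y<0$ for $c=c_-$. By dominated convergence, each tail is asymptotic to a positive constant times $f_r(cr)$. ∎

In the next two lemmas, fix the weights of all blocks. The symbols $j_i$, $q_i$, $\rho_j^{(i)}$ and $\widehat\rho_j^{(i)}$ refer to the weighted QRCP sequence, with $B$ given by (6). Only the last of these depends on $\Omega$.

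Call step $i$ *low* if $\widehat\rho_{j_i}^{(i)}<c_-d_i\rho_{j_i}^{(i)}$. Call column $j$ *inflated* in a block if $\widehat\rho_j^{(i)}\ge c_+d_i\rho_j^{(i)}>0$ at some step $i$ of the block.

**Lemma 5.** *For fixed weights, $\widehat\rho_j^{(i)}$ is distributed as $\rho_j^{(i)}\chi_{d_i}^2$. The events "step $i$ is low", for $1\le i\le k$, are independent.*

*Proof of Lemma 5.* This is the argument behind the Bartlett decomposition. The vectors $g_i=\Omega q_i$ are independent standard Gaussian vectors. Let step $i$ lie in the block that follows step $s$. By (6), the columns $B(:,j_{s+1}),\dots,B(:,j_{i-1})$ span

$$V_i=\operatorname{span}(g_{s+1},\dots,g_{i-1}),$$

and $B(:,j)-\Omega x_j^{(i)}\in V_i$. Thus $\widehat\rho_j^{(i)}=\operatorname{dist}(\Omega x_j^{(i)},V_i)^2$.

The vector $x_j^{(i)}$ is orthogonal to $q_1,\dots,q_{i-1}$, so $\Omega x_j^{(i)}$ is independent of $g_1,\dots,g_{i-1}$. Almost surely $V_i$ has codimension $d_i$. This gives the stated law, even conditionally on $g_1,\dots,g_{i-1}$.

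Step $i$ is low exactly when $\operatorname{dist}(g_i,V_i)^2<c_-d_i$. This event is determined by $g_1,\dots,g_i$, and its probability given $g_1,\dots,g_{i-1}$ is constant. Independence follows. ∎

#### 2) Counting probes and retries

**Lemma 6.** *Suppose a block starts from the weighted QRCP pivots and has $N_{\rm low}$ low steps, $N_{\rm con}$ contenders and $N_{\rm inf}$ inflated columns. Then*

$$N_{\rm re}\le N_{\rm low},\qquad N_{\rm pr}\le N_{\rm con}+N_{\rm inf}+nN_{\rm low}.$$

*Proof of Lemma 6.* Suppose an attempt reaches a step $i$ that is not low, with all earlier pivots correct. The correct pivot has score at least $c_-\mu_i$, and so does each column scanned before it. The running maximum satisfies $\mu\le\mu_i$, so the scan reaches the correct pivot. From then on $\mu=\mu_i$. Hence the proposal is correct, and every probed column has $\psi_j\ge c_-\mu_i$.

If such a column is not a contender, then

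$$w_j\widehat\rho_j^{(i)}/d_i\ \ge\ c_-\mu_i=c_+\eta\mu_i\ \ge\ c_+w_j\rho_j^{(i)} .$$

Moreover $\rho_j^{(i)}>0$, since $\rho_j^{(i)}=0$ would force $\widehat\rho_j^{(i)}=0$. So the column is inflated.

Consequently, an attempt with no low step beyond $f$ succeeds and probes only contenders and inflated columns. A block has at most one such attempt.

Consider any other attempt, and let $i$ be its first low step beyond $f$. All proposals before step $i$ are correct. So either the attempt is the last one, or the next attempt has $f\ge i$. Different attempts of this kind therefore have different values of $i$, and there are at most $N_{\rm low}$ of them. They include all failed attempts, and each probes at most $n$ distinct columns. ∎

*Proof of Theorem 3.* Every retry increases $f$, so the algorithm terminates. A block is accepted only if all its pivots obey (3). The output is therefore that of weighted QRCP, and Lemma 1 gives (1).

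Within a block, the $d_i$ are distinct elements of $\{p+1,\dots,p+b\}$. Lemma 5 thus gives $\mathbb EN_{\rm low}\le\delta_p$ and $\mathbb EN_{\rm inf}\le n\delta_p$. Lemma 2 gives $\mathbb EN_{\rm con}\le2\kappa b$. Part 1 now follows from Lemma 6, and part 3 follows from (7).

Given the weights, the low events are independent and their probabilities sum to at most $\delta\lceil k/b\rceil$. A union bound over sets of $x$ steps proves part 2.

Finally, Lemma 4 gives

$$\delta_p\ \le\ e^{-\mathcal Ip}\min\Big\{b,\ \frac1{e^{\mathcal I}-1}\Big\}.\tag{9}$$

Since $e^{\mathcal I}-1\ge\mathcal I\ge\varepsilon^2/(4L^2)$, condition (8) implies $\delta_p\le\delta$. ∎

### D. Choice of parameters

The first three items below use $L=1$.

- **Small oversampling.** The example in [1] has $\varepsilon=0.5$, $n=1000$, $k=200$ and $\Delta=0.05$, and it requires $p\ge508$. For this $\varepsilon$ we have $\mathcal I\approx0.0742$, and (9) gives $\delta_p<0.05$ at $p=75$ for all $m,n,k,b$. At the practical value $p=10$, the factor $\sqrt\theta=1/4$ has $\mathcal I\approx0.4366$ and $\delta_p<0.024$. With $b=64$ and $n=200000$, as in the largest experiment of [1], the expected probe count is then below $0.09n$.

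- **Comparison with (2).** If $p\ge4\varepsilon^{-2}\ln(k/\Delta)-1$, some step is low with probability at most $ke^{-\mathcal I(p+1)}\le\Delta$. So even without verification, the proposals satisfy (1) with probability $1-\Delta$. This bound on $p$ is smaller than (2) and does not involve $n$.

- **Memory traffic.** Let $\beta\in(0,1)$, $\delta=\beta/b$ and $n\ge b^3/\beta^2$. The probes of a block then move $O(\beta mn)$ words in expectation, an $O(\beta)$ fraction of one pass over $A$. This needs only $p=\lceil4\varepsilon^{-2}\ln(b^2/\beta)\rceil$.

- **Very few probes.** For $n>b$, take $L=\lceil\ln(n/b)\rceil$ and $p\ge4L^2\varepsilon^{-2}\ln n$. Then $\delta_p\le b/n$ and $\mathbb EN_{\rm pr}\le(2e+2)b<8b$. The probes cost a constant multiple of the panel factorization.

## IV. Optimality of the Oversampling Size

### A. Introduction

We compare VRQRCP with all methods that have similar access to $A$. A *block selector* draws $\Omega\in\mathbb R^{(b+p)\times m}$ from any distribution that does not depend on $A$. It receives $\Omega A$ and the exact norms of all columns. It may then read whole columns adaptively, with no limit on computation. It returns an ordered list of $b$ distinct columns that it has read.

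The selector is *$\delta$-reliable* if, for every $A\in\mathbb R^{m\times n}$ of rank at least $b$,

- it reads at most $\delta n$ columns in expectation, and
- its list satisfies (1), with $k=b$, with probability at least $1-\delta$.

Let $p^*$ be the least $p\ge0$ for which $\delta$-reliable selectors exist for all $m$. In this section $L=1$, so $c_+$ and $\mathcal I$ depend only on $\varepsilon$.

**Theorem 7 (Optimal oversampling).** *Let $b\ge2$, $0<\delta\le10^{-5}$ and $n\ge16b/\delta^2$. Then*

$$p^*=\frac1{\mathcal I}\Big(\ln\frac1\delta-\frac12\ln\ln\frac1\delta\Big)+O_\varepsilon(1),\tag{10}$$

*where the last term is bounded in terms of $\varepsilon$ alone. If $\varepsilon\le1/2$, then also*

$$\frac1{\varepsilon^2}\ln\frac{\min\{b,\varepsilon^{-2}\}}{10^5\,\delta}\ \le\ p^*\ \le\ \Big\lceil\frac4{\varepsilon^2}\ln\frac{16\min\{b,\varepsilon^{-2}\}}{\delta}\Big\rceil .\tag{11}$$

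*Both upper bounds are attained by the first proposal stage of VRQRCP.*

For the lower bounds, we construct matrices whose first pivots use up most rows of the sketch. The remaining pivots must then be found by a noisy search.

### B. Reduction to a search game

Fix an integer $h$ with $1\le h\le b-1$, and a real number $\lambda>1/\theta$. Put

$$t=b-h,\qquad N=n-t,\qquad\nu=p+h+1,\qquad\omega=\frac h{8N}.$$

In the *search game*, each index $j\in\{1,\dots,N\}$ is independently *marked* with probability $\omega$. Set $\sigma_j=\sqrt\lambda$ for marked indices and $\sigma_j=1$ for the others. The player sees independent vectors $y_j\sim\mathcal N(0,\sigma_j^2I_\nu)$, and may adaptively *open* indices to learn their $\sigma_j$. The player *loses* if it stops with fewer than $h$ marked indices opened and at least one marked index unopened.

**Lemma 8.** *If $\delta$-reliable selectors exist for all $m$, then some player opens at most $2\delta n$ indices in expectation and loses with probability at most $2\delta$.*

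*Proof of Lemma 8.* We use parameters $m$, $\tau$ and $K$, chosen large in this order.

*The matrix.* Let $U=(u_1,\dots,u_t)$ be a uniformly random orthonormal frame in $\mathbb R^m$, and let $P=I_m-UU^T$. With independent standard Gaussian scalars $\xi_{ij}$ and vectors $g_j\in\mathbb R^m$, define

$$z_j=\tau\sum_{i=2}^t\xi_{ij}u_i+\sigma_jPg_j,\qquad a_j=z_j+\sqrt{(K^2-\|z_j\|_2^2)_+}\ u_1\qquad(j\le N).$$

The columns of $A$ are $a_1,\dots,a_N$ and the $t$ *anchors* $K\sqrt{2/\theta}\,u_i$. For $m\ge n$, this matrix has rank $n$ almost surely.

Choose $\zeta>0$ with $\theta\lambda(1-\zeta)>1+\zeta$. Let $G$ be the event that all $\|z_j\|_2\le K$ and that the Gram matrix of the vectors $Pg_j/\sqrt m$ has its spectrum in $[1-\zeta,1+\zeta]$. Its probability can be made arbitrarily close to one, by the law of large numbers and then by the choice of $K$.

On $G$, every $a_j$ has norm $K$, so a list satisfying (1) begins with all $t$ anchors. After these, an unselected column $j$ has squared residual between $(1-\zeta)m\sigma_j^2$ and $(1+\zeta)m\sigma_j^2$, whichever other columns have been selected. If some marked column is never read, then (1) forces all $h$ remaining pivots to be marked. Thus, on $G$, a correct selector does not lose when its reads are counted as openings.

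*The initial information.* We may assume that $\Omega$ has full row rank, since enlarging its row space only adds information. For large $m$, almost surely $\Omega U$ has rank $t$ and $\Omega P$ has rank $b+p$. Condition on $\Omega$ and $U$. The pairs $(\sigma_j,a_j)$ are then independent, and the selector initially sees $o_j=(\Omega a_j,\|a_j\|_2)$.

Choose $v$ in the range of $P$ with $\Omega v=\Omega u_1$. On $u_1^\perp$, define

$$F_K(z)=z+\Big(\sqrt{(K^2-\|z\|_2^2)_+}-K\Big)v .$$

If $\|z_j\|_2\le K$, then $o_j=(K\Omega u_1+\Omega F_K(z_j),\,K)$. As $K\to\infty$, the map $F_K$ tends to the identity in $C^1$ on every ball. Given $\sigma_j$, the vector $z_j$ has a continuous density on $u_1^\perp$. By the change of variables formula and Scheffé's lemma, the law of $F_K(z_j)$ tends to that of $z_j$ in total variation. So, with arbitrarily small error in total variation, we may replace $o_j$ by $(K\Omega u_1+\Omega z_j,\,K)$.

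Given $\sigma_j$, the vector $\Omega z_j$ is centered Gaussian with covariance $\tau^2H+\sigma_j^2S$. Here $S=\Omega P\Omega^T$ is positive definite, and $H$ is positive semidefinite of rank $t-1$. Diagonalize $S$ and $H$ simultaneously by a congruence. The new coordinates are independent. Of these, $b+p-(t-1)=\nu$ have variance $\sigma_j^2$, and the rest have variances $\tau^2\beta_i+\sigma_j^2$ with $\beta_i>0$.

Replacing the latter variances by $\tau^2\beta_i$ causes an error in total variation that vanishes as $\tau\to\infty$. Hence a substitute $\widetilde o_j$ for $o_j$ can be generated from $y_j$, $\Omega$, $U$ and private randomness, without knowing $\sigma_j$. By dominated convergence, the errors remain arbitrarily small after averaging over $(\Omega,U)$ and summing over the $N$ indices.

*The simulation.* The player draws $U$ and the selector's randomness, including $\Omega$, and runs the selector on the $\widetilde o_j$. It knows the anchors. When the selector reads column $j\le N$, the player opens $j$. It then draws $a_j$ from the true conditional law given $\Omega$, $U$, $\sigma_j$ and $o_j=\widetilde o_j$.

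Applying the same conditional law to the true and the substituted data does not increase total variation. Choose the parameters so that the total error plus $\Pr(G^c)$ is at most $\delta$. The player then loses with probability at most $2\delta$. Since at most $n$ indices can be opened, it opens at most $2\delta n$ in expectation. ∎

### C. Bounds on the oversampling size

**Lemma 9.** *Suppose $\delta$-reliable selectors exist for all $m$. For $1\le h\le b-1$, $\nu=p+h+1$ and every $x>0$,*

$$\Pr(\chi_\nu^2\ge x)\,\min\big\{1,\ h\,\theta^{\nu/2}e^{(1-\theta)x/2}\big\}\ \le\ 256\,\delta .\tag{12}$$

*Proof of Lemma 9.* Let $\alpha=\Pr(\chi_\nu^2\ge x)$. We may assume $\alpha\ge128\delta$, so that $\delta\le1/128$. A selector reads at least $b$ columns, so $\delta n\ge b\ge2$. It follows that $N\ge n/2$ and $\alpha N\ge128$.

Take the player of Lemma 8, and consider three events.

1. Fewer than $h$ marked indices are opened. By Markov's inequality, this fails with probability at most $N\omega/h=1/8$.
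2. At most $16\delta n\le\alpha N/4$ indices are opened. This fails with probability at most $1/8$.
3. At least $\alpha N/2$ indices have $\|y_j\|_2^2\ge x$. Their number is binomial with mean at least $\alpha N$. By Chebyshev's inequality, this fails with probability at most $4/(\alpha N)\le1/32$.

Their intersection $\mathcal E$ has probability at least $1/2$. It is determined by the player's final view, which consists of all the $y_j$, its private randomness and the opened values.

Each decision to open an index depends only on what the player has already seen. Given the final view, the unopened indices are therefore independent. The odds that $j$ is marked are $\frac\omega{1-\omega}\Lambda(\|y_j\|_2^2)$, where

$$\Lambda(u)=\lambda^{-\nu/2}e^{(1-1/\lambda)u/2}$$

is the likelihood ratio, an increasing function of $u$.

On $\mathcal E$, at least $\alpha N/4$ unopened indices have $\|y_j\|_2^2\ge x$. The conditional probability that no unopened index is marked is then at most

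$$\prod_{j\text{ unopened}}\frac1{1+\omega\Lambda(\|y_j\|_2^2)}\ \le\ \frac1{1+Z},\qquad Z=\frac{h\,\alpha\,\Lambda(x)}{32}.$$

Hence $2\delta\ge\Pr(\text{lose})\ge\frac12\cdot\frac Z{1+Z}$, which gives $Z\le8\delta$. Letting $\lambda$ decrease to $1/\theta$ proves (12). ∎

*Proof of Theorem 7.* Suppose $\delta_p\le\delta/4$. By Theorem 3, the first proposal stage of VRQRCP fails with probability at most $\delta/4$. In expectation it reads at most $2\sqrt{bn}+\delta n/2\le\delta n$ columns. It is therefore $\delta$-reliable, and (8) gives the upper bound in (11).

By Lemma 4, $\delta_p\le C_\varepsilon(p+2)^{-1/2}e^{-\mathcal Ip}$ uniformly in $b$. In the other direction, apply (12) with $h=1$ and $x=c_+\nu$. The minimum equals one, so reliability requires

$$\Pr\big(\chi_{p+2}^2\ge c_+(p+2)\big)\le256\,\delta .$$

By Lemma 4, the left side is at least $C'_\varepsilon(p+2)^{-1/2}e^{-\mathcal Ip}$ for some $C'_\varepsilon>0$. The necessary condition and the sufficient condition thus both have the form

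$$\mathcal Ip+\tfrac12\ln(p+2)\ \ge\ \ln(1/\delta)+O_\varepsilon(1).$$

Solving for $p$ gives (10).

It remains to prove the lower bound in (11). A variable $Y$ with mean zero satisfies $\Pr(Y\ge0)\ge(\mathbb EY^2)^2/(4\,\mathbb EY^4)$, by the Cauchy–Schwarz and Hölder inequalities. For $Y=\chi_\nu^2-\nu$ and $\nu\ge2$, we have $\mathbb EY^4/(\mathbb EY^2)^2=3+12/\nu\le9$. Thus $\Pr(\chi_\nu^2\ge\nu)\ge1/36$.

Apply (12) with $x=\nu$. Since $36\cdot256\,\delta<1$, we obtain

$$he^{-D\nu}\le9216\,\delta,\qquad D=\tfrac12\Big(\ln\frac1\theta-1+\theta\Big)=\operatorname{artanh}\varepsilon-\frac\varepsilon{1+\varepsilon}.$$

For $\varepsilon\le1/2$,

$$\frac{dD}{d\varepsilon}=\frac{2\varepsilon}{(1-\varepsilon)(1+\varepsilon)^2}\le2\varepsilon,$$

so $D\le\varepsilon^2$. Choose $h=\min\{b,\lfloor\varepsilon^{-2}\rfloor\}-1$. Then $h+1\le\varepsilon^{-2}$ and $h\ge\frac12\min\{b,\varepsilon^{-2}\}$. Consequently

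$$p=\nu-(h+1)\ \ge\ \frac1{\varepsilon^2}\Big(\ln\frac{\min\{b,\varepsilon^{-2}\}}{18432\,\delta}-1\Big).$$

Since $18432\,e<10^5$, this proves the claim. ∎

## V. Conclusion

One Gaussian sketch with a constant number of extra rows suffices to obtain pseudo-diagonal dominance at every step, for every matrix and in every run. The price is a small number of exactly evaluated columns and occasional retries. This is a small fraction of the cost of QR when $\delta$ is small, $n\gg b$ and $k\gg1$. Among block selectors with the same access to the matrix, the oversampling that VRQRCP needs is optimal up to an additive constant depending on $\varepsilon$.

We have not analyzed rounding errors or measured a parallel implementation. We also leave open whether $O(b)$ probes per block can be achieved with oversampling $O(\varepsilon^{-2}\log n)$, in place of the $O(\varepsilon^{-2}\log^3n)$ obtained here.

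## References

[1] J. Xiao, M. Gu, and J. Langou, "Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations," in *Proc. IEEE HiPC*, 2017. arXiv:1804.05138.

[2] P. Businger and G. H. Golub, "Linear least squares solutions by Householder transformations," *Numer. Math.*, vol. 7, pp. 269–276, 1965.

[3] G. Quintana-Ortí, X. Sun, and C. H. Bischof, "A BLAS-3 version of the QR factorization with column pivoting," *SIAM J. Sci. Comput.*, vol. 19, no. 5, pp. 1486–1494, 1998.

[4] J. A. Duersch and M. Gu, "Randomized QR with column pivoting," *SIAM J. Sci. Comput.*, vol. 39, no. 4, 2017. arXiv:1509.06820.

[5] P.-G. Martinsson, G. Quintana-Ortí, N. Heavner, and R. van de Geijn, "Householder QR factorization with randomization for column pivoting (HQRRP)," *SIAM J. Sci. Comput.*, vol. 39, no. 2, pp. C96–C115, 2017.

[6] J. A. Duersch and M. Gu, "Randomized projection for rank-revealing matrix factorizations and low-rank approximations," *SIAM Review*, vol. 62, no. 3, 2020. arXiv:2008.04447.

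[7] M. Melnichenko, O. Balabanov, R. Murray, J. Demmel, M. W. Mahoney, and P. Luszczek, "CholeskyQR with randomization and pivoting for tall matrices (CQRRPT)," arXiv:2311.08316, 2023.

[8] L. Grigori and Z. Xue, "Randomized strong rank-revealing QR for column subset selection and low-rank matrix approximation," arXiv:2503.18496, 2025.

[9] T. Pelleg, H. Avron, and S. Toledo, "High-performance algorithms for computing the V-BLAST permutation," arXiv:2611.33028, 2026.

[10] R. Armstrong and A. Damle, "Collect, commit, expand: Efficient CPQR-based column selection for extremely wide matrices," arXiv:2501.18035, 2025.

[11] M. Fahrbach, G. L. Miller, R. Peng, S. Sawlani, J. Wang, and S. C. Xu, "Graph sketching against adaptive adversaries applied to the minimum degree algorithm," in *Proc. IEEE FOCS*, 2018. arXiv:1804.04239.

[12] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, pp. 569–590, 2001.

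[13] M. A. Gilles, "Convergence rates for pivoted QR and LU," arXiv:2607.26863, 2026.
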